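# Exact Adaptive and Volume Sampling in Linear Time for the Modified Nyström Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified Nyström method obtains its relative-error bounds from adaptive sampling, which draws columns of an $m\times m$ kernel matrix in proportion to their squared distances from the span of the columns already chosen. Computing these probabilities requires $\Omega(m^2)$ entries of the matrix. We show that sampling from them does not. For every symmetric positive semidefinite matrix, the $c$ columns of the uniform+adaptive² algorithm can be drawn from exactly the right distribution by reading $O(mc)$ entries in expectation. Any number of adaptive rounds can be run with $O(mc\log c)$ entries. Volume sampling of $c$ columns can be done exactly with $O(mc^2)$ entries, and to total variation distance $\delta$ with $O(mc\log(c/\delta))$ entries. All running times are linear in $m$. Previously, a sampler of this kind was known only when no column has yet been chosen. We also estimate the intersection matrix from $O(mc)$ entries, and we prove that each of these sampling tasks needs $\Omega(mc)$ entries.

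## 1 Introduction

A kernel method on $m$ data points works with an $m\times m$ symmetric positive semidefinite (SPSD) matrix. Each entry costs one kernel evaluation, so for large $m$ the matrix cannot even be formed. The standard Nyström method reads only $c\ll m$ columns, but its worst-case relative error in the Frobenius norm grows with $m$. The modified Nyström method removes this growth (Wang and Zhang, 2013).

Wang and Zhang (2014) gave a simple way to choose columns for the modified method. Their uniform+adaptive² algorithm takes a uniform sample and then runs two rounds of adaptive sampling. Each round projects all $m$ columns away from the current span and measures what remains, so it reads the whole matrix. They stop at two rounds because of this cost. Wang, Luo and Zhang (2016) conjectured that the algorithm could be altered to avoid a full reading and still keep a good error bound. Later work achieved relative error from few entries with different algorithms (Musco and Woodruff, 2017; Bakshi et al., 2020).

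We ask whether the sampling distribution has to be altered at all. *Can one draw exactly the columns that adaptive sampling would draw, without reading the matrix that defines the probabilities?*

When no column has been chosen, adaptive sampling is sampling by squared column norms. Bhattacharjee et al. (2026) recently did this in $O(m)$ time, using the fact that the entries of an SPSD matrix are controlled by its diagonal. Once a column is chosen, their argument no longer applies. The residual is not symmetric, each of its entries depends on a whole column of the input, and it can be arbitrarily small compared with the input.

We answer the question affirmatively, with no assumption on coherence or conditioning. Our contributions are the following.

- We implement the column selection of the uniform+adaptive² algorithm exactly with $O(mc)$ entries, a constant multiple of the size of the selected columns. With arbitrarily many rounds, the cost is $O(mc\log c)$.
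- We give an unbiased estimate of the intersection matrix from $O(mc)$ entries. It raises the expected squared error by a factor of at most $1+c/m$.
- We implement volume sampling of the columns of an SPSD matrix in time linear in $m$. To our knowledge, no algorithm reading $o(m^2)$ entries was known, even for two columns.
- We prove an $\Omega(mc)$ lower bound for these sampling tasks, even when only the indices are required.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 treats adaptive sampling, Section 5 the intersection matrix, and Section 6 volume sampling. Section 7 gives the lower bound. The proofs are in the appendices.

## 2 Notation

Throughout, $A=[a_{ij}]$ is an $m\times m$ SPSD matrix with columns $a_j$, and $c\ge 2$. Entries and columns of other matrices are named in the same way. Let $A_k$ be a best rank-$k$ approximation to $A$, and put
$$\tau_k=\|A-A_k\|_F^2 .$$

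For an index set $S$, the matrix $A_S$ consists of the columns in $S$, and $P_S$ is the orthogonal projector onto their span. We write a general orthogonal projector of rank $d$ as $P=QQ^T$, where $Q$ has orthonormal columns and rows $q_1^T,\dots,q_m^T$. For symmetric $X$, let $e_c(X)$ be the $c$-th elementary symmetric function of its eigenvalues.

Algorithms access $A$ one entry at a time. We assume exact real arithmetic and charge the usual cost for an SVD. A draw from an explicit distribution takes constant time after a linear-time setup. All constants hidden by $O(\cdot)$ are absolute.

## 3 Previous Work

Section 3.1 defines the distributions that we implement. Section 3.2 describes what was known about algorithms that read few entries.

### 3.1 Column Sampling for the Modified Nyström Method

Given $C=A_S$, the modified Nyström approximation is
$$CU^{\rm mod}C^T=P_SAP_S,\qquad U^{\rm mod}=C^\dagger A(C^\dagger)^T .$$

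An *adaptive draw* with respect to a projector $P$ is an index $j$ chosen with probability
$$\|(I-P)a_j\|_2^2\,\big/\,\|(I-P)A\|_F^2 .$$

**Lemma 1** (Deshpande et al., 2006, Theorem 2.1). *Let $P$ be any orthogonal projector with $(I-P)A\neq0$. Let $P'$ project onto the span of its range and of $s$ columns obtained by independent adaptive draws. Then*
$$\mathbb E\|(I-P')A\|_F^2\le\tau_k+\frac ks\|(I-P)A\|_F^2 .$$

A *schedule* starts from a set $S$ of $c_0$ indices and runs $r$ rounds. Round $t$ makes $c_t\ge1$ independent adaptive draws with respect to $P_S$ and then adds them to $S$. The schedule stops early if the residual vanishes. We put $c=c_0+\dots+c_r$.

The uniform+adaptive² algorithm has a uniform initial set and $r=2$. With $c=O(k/\epsilon+\mu_kk\log k)$, where $\mu_k$ is the coherence, one run has error at most $(1+\epsilon)\|A-A_k\|_F$ with probability at least $0.7$ (Wang, Luo and Zhang, 2016). The adaptive-full algorithm of Kumar et al. (2012) is also a schedule. So is randomly pivoted QR, which makes one draw per round.

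*Volume sampling* chooses a set $S$ of size $c$ with probability
$$\det(A_S^TA_S)\big/e_c(A^2).$$
For every $k\le c$ it satisfies
$$\mathbb E\|A-P_SA\|_F^2\le\frac{c+1}{c+1-k}\,\tau_k , \tag{1}$$
which is optimal up to lower-order terms (Deshpande et al., 2006; Guruswami and Sinop, 2012). The implementations of Deshpande and Rademacher (2010) and of Guruswami and Sinop read the whole matrix.

### 3.2 Algorithms That Read Few Entries

The closest work is that of Bhattacharjee et al. (2026). They propose a pair $(i,j)$ with probability proportional to $a_{ii}a_{jj}$ and accept it with probability $a_{ij}^2/(a_{ii}a_{jj})$. This gives an adaptive draw for $P=0$ from $O(m)$ entries. Their rejection step is one of our two stages.

Musco and Woodruff (2017) and Bakshi et al. (2020) compute relative-error low-rank approximations of SPSD matrices, the latter from $\tilde O(mk/\epsilon)$ entries. They do not sample from the distributions above. Wang and Singh (2018) approximate residual norms from sampled entries under incoherence assumptions.

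Randomly pivoted Cholesky (Chen et al., 2025) and fast determinantal samplers (Anari et al., 2016; Dereziński et al., 2019) also read few entries. Applied to $A$, they select columns of $A^{1/2}$, which suits the standard Nyström method. To produce our distributions they would have to be applied to $A^2$, whose diagonal already depends on all of $A$.

## 4 An Exact Implementation of Adaptive Sampling

Our idea is to subtract from $A$ a known low-rank matrix, so that the remainder is about as small as the residual and each of its entries has a known bound.

A *splitting* of $A$ consists of a matrix $L$, stored in factored form, and nonnegative vectors $u,v$ such that $H=A-L$ satisfies
$$h_{ij}^2\le u_iv_j\qquad\text{for all } i,j.$$
Its *size* is
$$\eta=\|H\|_F^2+\frac{\|u\|_1\|v\|_1}{m}.$$

To build a splitting for a projector $P$, we replace $P$ by a map that looks at few coordinates. A *coordinate projector* for $P$ with support $T$ is a matrix $\Pi$ such that $P\Pi=\Pi$, $\Pi P=P$, and all columns outside $T$ are zero. A random coordinate projector is *stable* if
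$$\mathbb E\|(I-\Pi)x\|_2^2\le5\|(I-P)x\|_2^2\qquad\text{for every fixed } x. \tag{2}$$
Stable projectors with $|T|\le4\operatorname{rank}P$ can be computed without looking at $A$ (Lemma 6).

We take two independent stable projectors and set
$$
\begin{aligned}
H&=(I-\Pi_1)A(I-\Pi_2)^T, & L&=A-H,\\
u_i&=\big[(I-\Pi_1)A(I-\Pi_1)^T\big]_{ii}, & v_j&=\big[(I-\Pi_2)A(I-\Pi_2)^T\big]_{jj}.
\end{aligned}\tag{3}
$$
Computing $L,u,v$ takes only the diagonal of $A$ and the columns in the two supports. The expected size is at most $50\|(I-P)A\|_F^2$ (Lemma 7).

Algorithm 1 uses a splitting to draw $j$ with probability proportional to $a_j^TMa_j$. An adaptive draw is the case $M=I-P$. Other choices of $M$ appear in Section 6.

> **Algorithm 1. The Two-Stage Sampler.**
>
> **Input:** a splitting $(L,u,v)$ and an SPSD matrix $M$.
>
> Put $\kappa=\|M\|_2$, $g_j=l_j^TMl_j$ and $\Gamma=\|g\|_1+\kappa\|u\|_1\|v\|_1$. Repeat the following trial until it returns an index.
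>
> 1. With probability $\|g\|_1/\Gamma$, draw $j$ in proportion to $g_j$ and go to step 3.
> 2. Otherwise, draw $i$ and $j$ independently in proportion to $u_i$ and $v_j$, and read $a_{ij}$. Go to step 3 with probability $h_{ij}^2/(u_iv_j)$. If not, the trial fails.
> 3. Read the column $a_j$. Return $j$ with probability $a_j^TMa_j\big/(2g_j+2\kappa\|h_j\|_2^2)$. If not, the trial fails.

**Theorem 2** (Exact Adaptive Sampling). *For every SPSD matrix $A$ and every schedule with $r\geq 1$ rounds and $c$ columns, the selected indices can be generated from exactly the schedule's distribution by reading*
$$O\big(mc\,\min\{r,\log c\}\big)$$
*entries in expectation, in expected time $m\cdot\mathrm{poly}(c)$. For the uniform+adaptive² algorithm, the expected cost is $O(mc)$ entries and $O(mc^2+c^4)$ time.*

The distribution is unchanged, so every error bound proved for a run of a schedule also holds for this implementation. A poor splitting makes the algorithm slower but does not bias it.

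**Remark 1.** The algorithm never computes the sampling probabilities, and it could not afford to. Placing a hidden $2\times2$ block of ones in the identity matrix nearly doubles two of them, and finding that block takes $\Omega(m^2)$ entries.

Table 1 collects the costs of our samplers.

**Table 1.** Expected number of entries read. Earlier implementations of these tasks read $\Theta(m^2)$ entries.

| Task | This paper | Lower bound |
|---|---|---|
| Uniform+adaptive², exact | $O(mc)$ | $\Omega(mc)$ |
| Any number of adaptive rounds, exact | $O(mc\log c)$ | $\Omega(mc)$ |
| Volume sampling, to distance $\delta\le 1/10$ | $O(mc\log(c/\delta))$ | $\Omega(mc)$ |
| Volume sampling, exact | $O(mc^2)$ | $\Omega(mc)$ |

## 5 Fast Estimation of the Intersection Matrix

The other quadratic step of the modified Nyström method is the computation of $U^{\rm mod}$. In general this matrix depends on every entry of $A$, so we estimate it.

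Sampled solutions of this regression problem are known (Wang, Zhang and Zhang, 2016; Chen et al., 2026). The active regression theorem of Chen and Price (2019) gives relative error $\epsilon$ from $O(c^2/\epsilon)$ entries. We include the following version because it completes the method, is unbiased, and follows directly from the splitting.

**Theorem 3.** *Let $C$ consist of $c$ columns of $A$, and let $s\ge1$ be an integer. From $O(mc)+s$ entries, in expected time $O(mc^2+c^4+sc)$, one can compute a symmetric matrix $\tilde U$ with $\mathbb E\tilde U=U^{\rm mod}$ and*
$$\mathbb E\|A-C\tilde UC^T\|_F^2\le\Big(1+\frac{25c^2}{s}\Big)\|A-CU^{\rm mod}C^T\|_F^2 .$$

For $s=25mc$ the factor is $1+c/m$. A whole run of the uniform+adaptive² method then reads the same order of entries as the standard Nyström method.

## 6 Volume Sampling in Linear Time

**Theorem 4** (Volume Sampling). *Let $A$ be SPSD with rank at least $c$.*

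1. *For $0<\delta\le1/2$, a set within total variation distance $\delta$ of volume sampling can be generated from $O(mc\log(c/\delta))$ entries in expectation, in expected time $m\cdot\mathrm{poly}(c)\log(1/\delta)$.*
2. *An exact volume sample can be generated from $O(mc^2)$ entries in expectation, in expected time $m\cdot\mathrm{poly}(c)$.*

In particular, the bound (1) can be attained in time linear in $m$, with its exact constant and for all $k\le c$ at once.

Both parts use one splitting of expected size $O(\tau_{c-1})$. It supports adaptive draws with respect to every set of fewer than $c$ columns, at $O(m)$ entries each. For the first part, we use these draws to run the down-up walk analyzed by Anari et al. (2021).

For the second part, we draw a pool of $c^2$ columns, accept or reject the pool, and volume-sample inside it. This scheme is due to Dereziński et al. (2018, 2019), and Anari and Dereziński (2020) analyze related pools through log-concavity. Here we must tune the proposal without knowing the diagonal of $A^2$ or any normalizing constant. For an SPSD matrix $Y$ of rank at least $c$, define
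$$M_Y=\nabla e_c(Y)\big/e_c(Y).$$

> **Algorithm 2. Exact Volume Sampling.**
>
> Repeat the following attempt independently until it returns a set. Here $K_1$ and $K_2$ are absolute constants.
>
> 1. Compute the projector $P$ of Lemma 9 with $k=c-1$, and a splitting (3) for $P$.
> 2. Run Algorithm 1 once with $M=I-P$. If it takes $N$ trials, put $\lambda=2\Gamma/(cN)$ and $M_0=(LL^T+\lambda I)^{-1}$.
> 3. Draw $n=K_1c^2$ indices by Algorithm 1 with $M=M_0$. Let $Y$ be the sum of $a_ja_j^T/(a_j^TM_0a_j)$ over these draws. Fail if $\operatorname{rank}Y<c$.
> 4. Draw $s=c^2$ indices $j_1,\dots,j_s$ by Algorithm 1 with $M=M_Y$. Rescale each $a_{j_t}$ to a vector $x_t$ with $x_t^TM_Yx_t=c/s$, and put $X=\sum_tx_tx_t^T$.
> 5. With probability $e_c(X)/e_c(Y)$, volume-sample $c$ of the vectors $x_t$ and return their indices $j_t$. Otherwise fail.
>
> In steps 3 and 4, charge $1$ for each trial and $m$ for each column read. The attempt also fails as soon as the total charge exceeds $K_2mc^2$.

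## 7 Lower Bound on the Number of Entries

Writing out $C$ takes $mc$ entries, but one might hope to find the indices more cheaply. Bhattacharjee et al. (2026, Theorem 5) ruled this out for a single round. Their hard instance also covers our tasks.

**Theorem 5** (Lower Bound). *Let $c\le m/100$. Consider either volume sampling of $c$ columns, or a schedule with $c$ columns whose initial set is uniform and has size at most $c/2$. Suppose an algorithm outputs at most $c$ indices and is within total variation distance $1/10$ of this distribution on every SPSD matrix with unit diagonal and rank at least $c$. Then it reads at least $mc/23$ entries in expectation on the input $A=I$.*

Thus Theorem 2 is optimal for the uniform+adaptive² algorithm of Wang and Zhang (2014), in which most columns are drawn adaptively.

**Remark 2.** Semidefiniteness cannot be dropped. Add an arbitrarily small number to one hidden symmetric pair of entries $(i,j),(j,i)$ of the all-ones matrix. Once any other column is selected, the residual vanishes outside columns $i$ and $j$. The next adaptive draw must locate one of them, which takes $\Omega(m^2)$ entries.

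## 8 Conclusions and Future Work

Adaptive sampling and volume sampling are defined through all entries of a matrix, yet on SPSD matrices both can be carried out exactly in time linear in $m$. For the uniform+adaptive² algorithm, the number of entries needed is $\Theta(mc)$. Allowing arbitrarily many rounds costs at most a further factor of $O(\log c)$.

Two gaps remain. We do not know whether this factor $\log c$ is necessary, or whether exact volume sampling can be done with $o(mc^2)$ entries. Our results are theoretical: we have not optimized the constants or studied the algorithms in floating-point arithmetic.

## A Proof of Theorem 2

Section A.1 analyzes the projectors, the splitting and the sampler. Section A.2 combines them.

### A.1 Key Lemmas

The first lemma is a known randomized form of the barrier method of Batson et al. (2012); see Chen and Price (2019) and Chkifa and Dolbeault (2024). We prove the version that we need.

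**Lemma 6.** *Given $P=QQ^T$ of rank $d$, a stable coordinate projector with support of size at most $4d$ can be computed in expected time $O(md^2+d^4)$.*

*Proof.* For $d=0$ take $\Pi=0$. Otherwise start from the $d\times d$ matrix $G_0=0$ and put $\ell_t=t-2d$. We maintain
$$G_t\succ\ell_tI,\qquad\operatorname{tr}(G_t-\ell_tI)^{-1}=\tfrac12 ,$$
which holds at $t=0$.

All eigenvalues of $G_t-\ell_tI$ are then at least $2$. Hence $X=(G_t-\ell_tI)^{-1}$ and $Y=(G_t-\ell_{t+1}I)^{-1}$ are positive definite, with $Y-X=XY$ and $\operatorname{tr}Y\le1$. Put
$$\alpha=\operatorname{tr}(XY)=\operatorname{tr}Y-\tfrac12,\qquad\phi_i=\frac{q_i^TY^2q_i}{\alpha}-q_i^TYq_i .$$
We have $\operatorname{tr}Y^2=\alpha+\operatorname{tr}(XY^2)$, and Cauchy–Schwarz gives $\operatorname{tr}(XY^2)\ge\alpha^2/\operatorname{tr}X=2\alpha^2$. Therefore
$$\sum_i\phi_i\ge1+2\alpha-\big(\tfrac12+\alpha\big)\ge\tfrac12 .$$
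Draw $i$ in proportion to $\max(\phi_i,0)$ and set $G_{t+1}=G_t+q_iq_i^T/\phi_i$. The Sherman–Morrison formula gives
$$\operatorname{tr}(G_{t+1}-\ell_{t+1}I)^{-1}=\operatorname{tr}Y-\frac{q_i^TY^2q_i}{\phi_i+q_i^TYq_i}=\operatorname{tr}Y-\alpha=\tfrac12 ,$$
so the invariant persists.

In each step, the expected weight added to any fixed index is at most $2$. After $4d$ steps we thus have $G=Q^TDQ\succeq2dI$, where $D$ is nonnegative and diagonal, has at most $4d$ nonzero entries, and satisfies $\mathbb ED\preceq8dI$.

Let $\Pi=QG^{-1}Q^TD$, which is a coordinate projector. For $y=(I-P)x$ we have $(I-\Pi)x=y-\Pi y$, and the two terms are orthogonal. Moreover,
$$\|\Pi y\|_2^2\le\|G^{-1}Q^TD^{1/2}\|_2^2\;y^TDy=\|G^{-1}\|_2\;y^TDy . \tag{4}$$
So $\mathbb E\|\Pi y\|_2^2\le4\|y\|_2^2$, which proves (2).

Each step computes $Y$ in time $O(d^3)$. To draw $i$, propose it in proportion to $\|Yq_i\|_2^2$ and accept with probability $\alpha\max(\phi_i,0)/\|Yq_i\|_2^2$. The acceptance rate is at least $\sum_i\phi_i/(\sum_i\phi_i+\operatorname{tr}Y)\ge1/3$. A proposal takes time $O(md)$: choose a column of $Y$ by its squared norm, multiply it by $Q$, and choose an entry by its square. ∎

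**Lemma 7.** *Let $\Pi_1,\Pi_2$ be independent stable coordinate projectors for $P$, and let $\beta=\|(I-P)A\|_F$. Then (3) is a splitting with $\operatorname{rank}L\le2\operatorname{rank}P$. It is computable from the diagonal of $A$ and the columns in the two supports, and*
$$\mathbb E\|H\|_F^2\le25\beta^2,\qquad\mathbb E\eta\le50\beta^2 .$$

*Proof.* We have $L=\Pi_1A+(I-\Pi_1)A\Pi_2^T$, which gives the rank bound. Since $A$ is symmetric, $\Pi_1A$ and $A\Pi_2^T$ involve only the columns in the supports. Also
$$u_i=a_{ii}-2(\Pi_1A)_{ii}+(\Pi_1A\Pi_1^T)_{ii},$$
and likewise for $v$.

Put $R_1=(I-\Pi_1)A^{1/2}$ and $R_2=(I-\Pi_2)A^{1/2}$. Then $H=R_1R_2^T$, while $u$ and $v$ list the squared row norms of $R_1$ and $R_2$. Cauchy–Schwarz gives $h_{ij}^2\le u_iv_j$.

Applying (2) to the columns of $A^{1/2}$ gives
$$\mathbb E\|u\|_1=\mathbb E\|R_1\|_F^2\le5\operatorname{tr}\big((I-P)A\big)\le5\sqrt m\,\beta .$$
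The same holds for $v$. By independence, $\mathbb E\|u\|_1\|v\|_1\le25m\beta^2$. Finally, applying (2) first to $\Pi_1$ and then to $\Pi_2$ gives
$$\mathbb E\|H\|_F^2\le25\|(I-P)A(I-P)\|_F^2\le25\beta^2. \qquad∎$$

As in Algorithm 2, the *charge* of a call to Algorithm 1 is its number of trials plus $m$ times its number of visits to step 3. The charge bounds the number of entries read.

**Lemma 8.** *Fix a splitting of size $\eta$ and an SPSD matrix $M$. Put $w_j=a_j^TMa_j$, and suppose $Z=\sum_jw_j>0$. Each trial of Algorithm 1 succeeds with probability $Z/(2\Gamma)$, and the output is $j$ with probability $w_j/Z$. The charge is independent of the output, and its expectation is at most*
$$m\,(8+10\kappa\eta/Z).$$

*Proof.* Since $a_j=l_j+h_j$, we have
$$w_j\le2g_j+2\kappa\|h_j\|_2^2,\qquad g_j\le2w_j+2\kappa\|h_j\|_2^2 . \tag{5}$$
The first inequality shows that step 3 uses a valid probability, and that $Z\le2\Gamma$.

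A trial reaches step 3 with index $j$ with probability
$$\frac{g_j}{\Gamma}+\sum_i\frac{\kappa h_{ij}^2}{\Gamma}=\frac{g_j+\kappa\|h_j\|_2^2}{\Gamma}.$$
It therefore returns $j$ with probability $w_j/(2\Gamma)$. This proves the first two claims.

The trials are independent and identically distributed, and the successful trial always has charge $m+1$. So the total charge is independent of the output. By Wald's identity, its expectation is
$$\frac{2\Gamma}{Z}\Big(1+m\,\frac{\|g\|_1+\kappa\|H\|_F^2}{\Gamma}\Big)=\frac2Z\big((m+1)\|g\|_1+m\kappa\eta\big).$$
The second inequality in (5) gives $\|g\|_1\le2Z+2\kappa\eta$, and the bound follows from $m+1\le 2m$. ∎

### A.2 Proof of the Theorem

*Fresh projectors.* At the start of each round, build (3) for the current projector $P$ from two independent uses of Lemma 6. This reads the diagonal and at most $8c$ columns. Make the draws of the round by Algorithm 1 with $M=I-P$.

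If $(I-P)A=0$, then $(I-\Pi_1)A=0$, so $u=0$, $L=A$ and $\Gamma=0$. Conversely, $Z\le 2\Gamma$. Hence $\Gamma=0$ tells us exactly when to stop.

Otherwise, Lemma 8 shows that each draw has the adaptive distribution, conditionally on the entire past. Here $Z=\beta^2$ and $\kappa=1$, so by Lemma 7 each draw has expected charge at most $508m$. In total we read $O(rmc)$ entries.

In each round, orthonormalization and the computation of $L,u,v,g$ take time $O(mc^2)$. Each unit of charge takes time $O(c)$. Together with Lemma 6, the expected time is $O(r(mc^2+c^4))$.

*Recycled projectors.* For the bound $O(mc\log c)$ we reuse the supports across rounds, as is done for nested least-squares problems by Arras et al. (2019) and Migliorati (2019).

Extend $Q$ by Gram–Schmidt, so that its earlier columns never change. Let $b=\lceil8\ln(2c^2)\rceil$. Whenever a column $z$ is added to $Q$, draw and store $b$ independent indices, choosing $i$ with probability $z_i^2$.

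Suppose $Q$ has $d\geq 1$ columns at the start of a round. Give each stored draw $i$ the weight $1/(b\|q_i\|_2^2)$, using the current $Q$, and collect these weights in a diagonal matrix $D$. Then $\mathbb ED_{ii}=1$ if $q_i\ne0$, and $D_{ii}=0$ otherwise. So $G=Q^TDQ$ has mean $I$, and it is a sum of independent SPSD matrices of norm $1/b$. For such a sum, the matrix Chernoff bound (Tropp, 2012) gives
$$\mathbb P\{\lambda_{\min}(G)\le\tfrac12\}\le d\,e^{-b/8}\le\frac1{2c}.$$

If $\lambda_{\min}(G)>1/2$, use $\Pi=QG^{-1}Q^TD$. Otherwise use a fresh projector from Lemma 6. For $y\perp\operatorname{range}Q$, (4) gives
$$\mathbb E\|\Pi y\|_2^2\le2\|y\|_2^2+\frac4{2c}\|y\|_2^2\le4\|y\|_2^2,$$
so $\Pi$ is stable. Two independent stores give $\Pi_1$ and $\Pi_2$.

This calculation treats $Q$ as fixed, although the stores were used to select earlier columns. That is legitimate because the sampler is exact. Given the entire past, the law of each selected index depends only on the earlier selected indices. The joint probability of the selected indices and the stored draws is therefore a function of the selected indices alone, times the product of the factors $z_i^2$. Conditionally on the selected indices, the stored draws are thus independent with their stated laws.

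Lemmas 7 and 8 now apply as before. The stores require at most $2bc$ columns of $A$ in total, and the fresh projectors require at most $4r\le4c$ columns in expectation. So we read $O(mc\log c)$ entries, in time $m\cdot\mathrm{poly}(c)$. Using the better of the two implementations proves the theorem. ∎

## B Proof of Theorem 3

Let $P=QQ^T$ project onto the range of $C$, and assume its rank $d$ is positive. Build (3) by Lemma 6, and put $p_i=\|q_i\|_2^2/d$.

Draw $s$ independent pairs $(i,j)$ with probabilities $p_ip_j$. For each pair, form the matrix whose only nonzero entry is $h_{ij}/(p_ip_j)$, in position $(i,j)$. Let $\tilde H$ be the average of these matrices. Since $Q^THQ=\sum_{i,j}h_{ij}q_iq_j^T$, we have $\mathbb E\,Q^T\tilde HQ=Q^THQ$. Given the splitting,
$$\mathbb E\|Q^T(\tilde H-H)Q\|_F^2\le\frac1s\sum_{p_ip_j>0}\frac{h_{ij}^2\|q_i\|_2^2\|q_j\|_2^2}{p_ip_j}\le\frac{d^2}{s}\|H\|_F^2 .$$

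Put $U'=C^\dagger(L+\tilde H)(C^\dagger)^T$. Since $C^\dagger=C^\dagger P$, its mean is $U^{\rm mod}$. By orthogonality,
$$\|A-CU'C^T\|_F^2=\|A-PAP\|_F^2+\|Q^T(\tilde H-H)Q\|_F^2 .$$
Lemma 7 and $\|(I-P)A\|_F\le\|A-PAP\|_F$ give the stated bound for $U'$. Let $\tilde U$ be the symmetric part of $U'$. It has the same mean and no larger error.

Evaluating the sampled entries of $H$ and multiplying the sparse matrix $\tilde H$ by $(C^\dagger)^T$ take time $O(sc)$. The remaining work is $O(mc^2+c^4)$. ∎

## C Proof of Theorem 4

### C.1 Key Lemmas

**Lemma 9.** *For $k\ge1$, one can compute a random orthogonal projector $P$ of rank at most $k$ with*
$$\mathbb E\|(I-P)A\|_F^2\le85\,\tau_k$$
*from $O(mk\log(2k))$ entries in expectation, in expected time $m\cdot\mathrm{poly}(k)$.*

*Proof.* First use Theorem 2 to run $2k$ rounds of one draw each, starting from the empty set. Let $\rho_t$ be the squared Frobenius norm of the residual after $t$ rounds, with $\rho_t=0$ after an early stop. We claim that
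$$\mathbb E\rho_{2k}\le4k^2\tau_k. \tag{6}$$

If $\tau_k=0$, then $\rho_{2k}=0$, because every draw enlarges the span. Suppose $\tau_k>0$. As in Deshpande and Vempala (2006), an ordered sequence $S$ of $2k$ linearly independent columns has probability $\det(A_S^TA_S)/\prod_{t<2k}\rho_t$. Hence
$$\mathbb E\prod_{t=0}^{2k-1}\rho_t=(2k)!\,e_{2k}(A^2)\le(2k)!\prod_{t=0}^{2k-1}\tau_t\le(2k)!\,\tau_k^k\prod_{t=0}^{k-1}\tau_t .$$
The first inequality holds because the $(t+1)$-st smallest index in any term of $e_{2k}$ exceeds $t$. On the other hand, $\rho_t\ge\tau_t$ for $t<k$, and $\rho_t\ge\rho_{2k}$ for $k\le t<2k$. So $\mathbb E\rho_{2k}^k\le(2k)!\,\tau_k^k$, and Jensen's inequality gives (6).

Next we improve a projector $P$ of rank at most $2k$, at a cost of $O(mk)$ entries. Make $80k$ adaptive draws by Lemmas 6–8, or none if the residual is zero, and let $P'$ project onto the enlarged span. Take a stable projector $\Pi'$ for $P'$ and compute $F=\Pi'A$ in factored form. Let $P''$ project onto the range of a best rank-$k$ approximation $F_k$. Then
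$$\|(I-P'')A\|_F\le\|F-F_k\|_F+\|A-F\|_F\le\sqrt{\tau_k}+2\|A-F\|_F .$$
Squaring, and using (2) and Lemma 1, gives
$$\mathbb E\|(I-P'')A\|_F^2\le2\tau_k+40\,\mathbb E\|(I-P')A\|_F^2\le42\tau_k+\tfrac12\|(I-P)A\|_F^2 .$$
Starting from (6), $\lceil\log_2(4k^2)\rceil$ repetitions bring the expectation to at most $85\tau_k$. ∎

For the exact sampler we use the Cauchy–Binet identity
$$e_c\Big(\sum_tx_tx_t^T\Big)=\sum_{|J|=c}\det\big([x_t^Tx_{t'}]_{t,t'\in J}\big). \tag{7}$$

We also use a theorem of Gårding (1959). A homogeneous polynomial $f$ is *hyperbolic* in a direction $E$ if $f(E)>0$ and $t\mapsto f(\Delta+tE)$ has only real roots for every real $\Delta$. The theorem says that $f$ is then hyperbolic in every direction $Y$ with $f(Y+tE)>0$ for all $t\ge0$.

**Lemma 10.** *Let $Y$ be SPSD with eigenvalues $y_1\ge\dots\ge y_m$ and rank at least $c$.*

1. *$M_Y$ is positive definite and commutes with $Y$. Moreover, $\operatorname{tr}(M_YY)=c$, $M_YY\preceq I$, and*
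$$\|M_Y\|_2\le\frac{e_{c-1}(Y)}{e_c(Y)}\le\frac{c}{\sum_{i\ge c}y_i}.$$
2. *For each symmetric $\Delta$ there are real $\theta_1,\dots,\theta_c$ with*
$$e_c(Y+t\Delta)=e_c(Y)\prod_i(1+t\theta_i).$$
*Their sum is $\operatorname{tr}(M_Y\Delta)$. The function $\Psi_Y(\Delta)=\sum_i\theta_i^2$ is a nonnegative quadratic form, and $\Psi_Y(aa^T)=(a^TM_Ya)^2$.*
3. *Every SPSD matrix $X$ satisfies $e_c(X)\le e_c(Y)\big(\operatorname{tr}(M_YX)/c\big)^c$.*

*Proof.* (1) In an eigenbasis of $Y$, the matrix $M_Y$ is diagonal with entries $e_{c-1}(y_{-i})/e_c(y)>0$, where $y_{-i}$ omits $y_i$. This gives everything but the last inequality. That inequality follows from
$$c\,e_c(y)=\sum_{|J|=c-1}\Big(\prod_{j\in J}y_j\Big)\sum_{i\notin J}y_i\ \ge\ e_{c-1}(y)\sum_{i\ge c}y_i .$$

(2) Up to a constant, $e_c$ is the $(m-c)$-th derivative of the determinant in the direction $I$. By Rolle's theorem it is hyperbolic in that direction, and by Gårding's theorem also in the direction $Y$. Homogeneity then gives the factorization.

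The first two derivatives of $\log e_c(Y+t\Delta)$ at $t=0$ are $\sum_i\theta_i$ and $-\sum_i\theta_i^2$. This identifies the sum and shows that $\Psi_Y$ is a quadratic form. For $\Delta=aa^T$, the polynomial is affine in $t$ by (7), so at most one $\theta_i$ is nonzero.

(3) Take $\Delta=X$. Since $e_c(Y+tX)>0$ for $t\ge0$, all $\theta_i$ are nonnegative. The coefficient of $t^c$ gives $e_c(X)=e_c(Y)\prod_i\theta_i$. Now apply the arithmetic–geometric mean inequality. ∎

### C.2 Proof of the First Part

Put $\tau=\tau_{c-1}>0$. Lemma 9 with $k=c-1$, followed by Lemma 7, gives a splitting with $\mathbb E\eta\le4250\tau$. Every set $T$ with $|T|<c$ has $\|(I-P_T)A\|_F^2\ge\tau$. By Lemma 8, an adaptive draw with respect to $P_T$ has expected charge at most $m(8+10\eta/\tau)$, uniformly in $T$.

Make $c$ successive adaptive draws to obtain a set of positive volume, and then run the down-up walk. One step deletes a uniformly random element, leaving a set $T$, and adds $j$ with probability proportional to
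$$\det(A_{T\cup\{j\}}^TA_{T\cup\{j\}})=\det(A_T^TA_T)\,\|(I-P_T)a_j\|_2^2,\qquad j\notin T.$$
So each step is one adaptive draw.

Anari et al. (2021, Theorem 1) prove the following for any distribution on $c$-subsets with a log-concave generating polynomial. From any start in the support, the walk is within total variation distance $\delta$ of that distribution after $O(c\log(c/\delta))$ steps. Volume sampling has such a polynomial, because it is a homogeneous strongly Rayleigh distribution (Anari et al., 2016). Averaging over $\eta$ gives the stated cost. ∎

### C.3 Proof of the Second Part

Put $\Sigma=A^2=\sum_ja_ja_j^T$ and $\tau=\tau_{c-1}$. Sums over $j$ below omit zero columns. Both $M_0$ and $M_Y$ are positive definite, so every other column has positive proposal probability.

*Exactness.* Condition on steps 1–3, and suppose the attempt has not failed. Put $w_j=a_j^TM_Ya_j$ and $Z=\operatorname{tr}(M_Y\Sigma)$. Since $\operatorname{tr}(M_YX)=c$, Lemma 10(3) shows that step 5 uses a valid probability.

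Let $\chi$ be the probability that step 4 stays within the budget. By Lemma 8, this event is independent of the indices drawn.

Step 5 selects any given $c$ positions with probability equal to their Gram determinant divided by $e_c(Y)$. This determinant vanishes if an index is repeated. A set $S$ of $c$ distinct indices can be placed among the $s$ positions in $s(s-1)\cdots(s-c+1)$ ways. Each placement has probability $\prod_{j\in S}(w_j/Z)$ and Gram determinant $(c/s)^c\det(A_S^TA_S)/\prod_{j\in S}w_j$. So the attempt returns $S$ with probability
$$\chi\cdot\frac{s(s-1)\cdots(s-c+1)}{s^c}\cdot\frac{\det(A_S^TA_S)}{e_c(Y)\,(Z/c)^c}. \tag{8}$$

Only the determinant depends on $S$, and this remains true after averaging over steps 1–3. A successful attempt is therefore an exact volume sample.

It remains to show that an attempt succeeds with constant probability. We ignore the budget until the last step.

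*Steps 1 and 2.* Let $\beta^2=\|(I-P)A\|_F^2\ge\tau$. The number $N$ is geometric with parameter $p=\beta^2/(2\Gamma)$, and $c\lambda=\beta^2/(pN)$. Markov's inequality gives $\mathbb P\{pN>10\}\le0.1$, and a union bound gives $\mathbb P\{pN<0.1\}\le0.1$. Together with Lemmas 7 and 9, this shows that the event
$$\mathcal E_1=\big\{\beta^2\le850\tau,\quad\eta\le42500\tau,\quad\beta^2/10\le c\lambda\le10\beta^2\big\}$$
has probability at least $0.6$. Fix an outcome in $\mathcal E_1$. Then $\eta=O(\tau)$ and $\lambda=\Theta(\tau/c)$.

*The first proposal.* Put $\pi_j=a_j^TM_\Sigma a_j$, so that $\sum_j\pi_j=c$. Define
$$Z_0=\sum_ja_j^TM_0a_j,\qquad V=\sum_j\frac{\pi_j^2}{a_j^TM_0a_j}.$$
Since $A=L+H$ and $\operatorname{rank}L\le2c$,
$$Z_0\le2\operatorname{tr}(M_0LL^T)+2\|H\|_F^2/\lambda\le4c+2\eta/\lambda=O(c).$$

Cauchy–Schwarz gives
$$\pi_j^2\le(a_j^TM_0a_j)\,(a_j^TM_\Sigma M_0^{-1}M_\Sigma a_j).$$
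So $V\le\operatorname{tr}(RM_0^{-1})$, where $R=M_\Sigma\Sigma M_\Sigma$. By Lemma 10(1),
$$\operatorname{tr}(R\Sigma)\le c,\qquad\|R\|_2\le c/\tau,\qquad\operatorname{tr}R\le c^2/\tau .$$
As $M_0^{-1}\preceq2\Sigma+2HH^T+\lambda I$, we obtain
$$V\le2c+2c\eta/\tau+\lambda c^2/\tau=O(c).$$

Also $c^2=(\sum_j\pi_j)^2\le Z_0V$, so $Z_0=\Omega(c)$. Since $\|M_0\|_2\,\eta\le\eta/\lambda=O(c)$, Lemma 8 shows that each draw in step 3 has expected charge $O(m)$.

*The matrix $Y$.* Multiplying $Y$ by a positive scalar changes neither the draws in step 4 nor the probabilities in step 5. For the analysis we may therefore multiply $Y$ by $Z_0/n$. It becomes the average of $n$ independent copies of $a_ja_j^T/p_j$, where $j$ has probability $p_j=a_j^TM_0a_j/Z_0$. In particular, $\mathbb EY=\Sigma$.

Let $\theta_1,\dots,\theta_c$ be the numbers of Lemma 10(2) at the base point $\Sigma$, in the direction $\Delta=Y-\Sigma$. Both $\sum_i\theta_i^2$ and $(\sum_i\theta_i)^2$ are nonnegative quadratic forms in $\Delta$, and both take the value $\pi_j^2$ at $a_ja_j^T$. Each therefore has expectation at most
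$$\frac1n\sum_j\frac{\pi_j^2}{p_j}=\frac{Z_0V}{n}\le\frac1{40},$$
provided $K_1$ is a large enough integer. Counting placements as in (8) also gives $\mathbb E\,e_{c-1}(Y)\le e_{c-1}(\Sigma)$. By Markov's inequality, the event
$$\mathcal E_2=\Big\{\sum_i\theta_i^2\le\tfrac14,\quad\Big|\sum_i\theta_i\Big|\le\tfrac12,\quad e_{c-1}(Y)\le10\,e_{c-1}(\Sigma)\Big\}$$
has conditional probability at least $0.7$.

*The second proposal.* On $\mathcal E_2$ we have $|\theta_i|\le1/2$, so $\ln(1+\theta_i)\ge\theta_i-\theta_i^2$. Thus $e_c(Y)\ge e^{-3/4}e_c(\Sigma)>0$. So $Y$ has rank at least $c$, and Lemma 10(1) gives $\|M_Y\|_2\le22c/\tau$.

Differentiating $\ln e_c(\Sigma+t\Delta)$ at $t=1$ gives
$$Z=c-\operatorname{tr}(M_Y\Delta)=c-\sum_i\frac{\theta_i}{1+\theta_i}\ \ge\ c-\sum_i\theta_i\ \ge\ \frac c2 .$$
By Lemma 8, each draw in step 4 has expected charge $O(m)$. Using $c\ln(Z/c)\le Z-c$, we also get
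$$\ln\frac{e_c(Y)(Z/c)^c}{e_c(\Sigma)}\le\sum_i\Big(\theta_i-\frac{\theta_i}{1+\theta_i}\Big)=\sum_i\frac{\theta_i^2}{1+\theta_i}\le\frac12 .$$
Since $s=c^2$, the middle factor in (8) is at least $1-\binom c2/s\ge1/2$. Summing (8) over $S$ with $\chi=1$, the conditional probability of success is at least $e^{-1/2}/2>0.3$.

*Total cost.* Without the budget, the events $\mathcal E_1$, $\mathcal E_2$ and success occur together with probability at least $0.6\cdot0.7\cdot0.3>0.12$. The charge of steps 3 and 4, restricted to $\mathcal E_1\cap\mathcal E_2$, has expectation $O(mc^2)$. For large enough $K_2$, Markov's inequality shows that the budget removes at most $0.02$ of this probability. So each attempt succeeds with probability at least $0.1$.

In every attempt, steps 1 and 2 read $O(mc\log c)$ entries in expectation. Steps 3 and 4 read $O(mc^2)$ entries because of the budget, and step 5 reads none. Wald's identity gives $O(mc^2)$ entries in total.

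Every $m\times m$ matrix that the algorithm stores is a multiple of $I$ plus a matrix of rank $O(c^2)$, kept in factored form. Step 5 is ordinary volume sampling from $c^2$ explicit vectors. The expected time is therefore $m\cdot\mathrm{poly}(c)$. ∎

## D Proof of Theorem 5

Let $b=\lceil\sqrt{8m/c}\,\rceil$. Since $m/c\ge100$, we have $b\le3\sqrt{m/c}$. Choose a uniformly random set $J$ of $b$ indices. Let $A$ be the identity matrix with its $J\times J$ block replaced by ones. This matrix is SPSD, with unit diagonal and rank $m-b+1\ge c$.

Both distributions select an index of $J$ with probability at least $4/5$.

- In a schedule, as long as no index of $J$ has been selected, each adaptive draw misses $J$ with probability at most $m/(m+b^2)$. There are $c'\ge c/2$ adaptive draws. The probability of missing $J$ throughout is at most $1/(1+c'b^2/m)\le1/5$.
- In volume sampling, the sets that meet $J$ have total weight $b^2\binom{m-b}{c-1}$, and the other sets have total weight $\binom{m-b}{c}$. The ratio is at least $b^2c/m\ge8$.

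So the output of the algorithm meets $J$ with probability at least $0.7$.

Run the algorithm on $I$ and on $A$ with the same random choices, and let $q$ be the expected number of entries it reads on $I$. The two runs agree unless the run on $I$ reads an off-diagonal entry of $J\times J$. That run is independent of $J$, so this has probability at most $qb^2/m^2$. Its output meets $J$ with probability at most $cb/m\le0.3$. Hence
$$0.7\le\frac{qb^2}{m^2}+0.3\le\frac{9q}{mc}+0.3,$$
which gives $q\ge mc/23$. ∎
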